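# Distributionally Robust Universal Classification: Convergence without Duality

Claude

*Autonomous unpublished manuscript*

Chen and Xie (2025) proved that Distributionally Robust Universal Classification (DRUC) over a Wasserstein ball is asymptotically equivalent to its in-sample version, uniformly over policies, and that both optimal values approach the least possible misclassification risk as the radius shrinks. Their proof rests on Wasserstein strong duality and nine auxiliary results. We give a direct proof whose only lemma is a coin toss: a transport plan that is slightly over budget becomes feasible if it is cancelled with small probability. No duality, formula for the worst-case risk, or description of the Bayes classifier is needed. The proof also removes their assumption on decision boundaries and their restriction on the radius. A separate short argument identifies the limit of the optimal values at each fixed radius.

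*Key words:* Universal classification; distributionally robust optimization; Wasserstein distance; coupling; asymptotic convergence.

## 1. Introduction

The subject of this paper is multi-class Universal Classification (UC), that is, the problem

$$v_{UC}=\inf_{f\in\mathcal F}\mathbb P_0(E_f),\qquad E_f=\{(x,y):f(x)\ne y\}.\tag{1}$$

Here $\mathbb P_0$ is a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, the feature space $\mathcal X\subseteq\mathbb R^d$ is closed, and $\mathcal Y=\{1,\dots,m\}$. The class $\mathcal F$ contains all Borel policies $f:\mathcal X\to\mathcal Y$. We take $m\ge2$, since every risk vanishes when $m=1$.

Given data $(\widehat x^i,\widehat y^i)_{i\le n}$ with empirical distribution $\widehat{\mathbb P}_n$, and parameters $\theta,\kappa>0$, the DRUC problem is

$$v_n=\inf_{f\in\mathcal F}v_n(f),\qquad v_n(f)=\sup\big\{\mathbb Q(E_f):\mathbb Q(\mathcal Z)=1,\ \mathcal W_1(\mathbb Q,\widehat{\mathbb P}_n)\le\theta\big\},\tag{2}$$

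where $\mathcal W_1$ is the type-1 Wasserstein distance for the metric

$$c\big((x,y),(x',y')\big)=\|x-x'\|+\kappa\mathbb 1_{\{y\ne y'\}}.$$

The *in-sample* DRUC problem confines both the policy and the adversary to the observed features $\widehat{\mathcal X}_n=\{\widehat x^1,\dots,\widehat x^n\}$:

$$\widehat v_n=\min_{\widehat f:\widehat{\mathcal X}_n\to\mathcal Y}\widehat v_n(\widehat f),\qquad \widehat v_n(\widehat f)=\sup\big\{\mathbb Q(E_{\widehat f}):\mathbb Q(\widehat{\mathcal X}_n\times\mathcal Y)=1,\ \mathcal W_1(\mathbb Q,\widehat{\mathbb P}_n)\le\theta\big\}.\tag{3}$$

The *closest-label extension* of an in-sample policy $\widehat f$ is $\widetilde f=\widehat f\circ\pi_n$. Here $\pi_n(x)$ is a point of $\widehat{\mathcal X}_n$ nearest to $x$, with ties broken by any Borel rule.

The main result of Chen and Xie (2025) consists of their Theorems 2–4. It states that, almost surely, $v_n(\widetilde f)-\widehat v_n(\widehat f)\to0$ uniformly in $\widehat f$, and that for small $\theta$ both optimal values lie asymptotically between $v_{UC}$ and $v_{UC}+\epsilon$. We prove all three theorems by working directly with the adversary's transport plans.

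### 1.1. Literature Review

The in-sample approach was used by Zhang et al. (2024) for the newsvendor problem and carried over to classification by Chen and Xie (2025). Theirs is the only proof of the convergence result that we know. It starts from strong duality (Blanchet and Murthy 2019, Gao and Kleywegt 2023), expresses the worst-case risk through sorted distances to misclassification, and compares fractional partial sums of these distances. Related formulas appear in Ho-Nguyen and Wright (2023) and Xu et al. (2026).

We invoke none of the results of Chen and Xie, but we keep four of their ideas:

- the sample becomes dense in every bounded part of $\mathcal X$;
- an error never needs to cost more than $\kappa$;
- the lower bound can be taken cell by cell, as in their inequality (19b);
- a margin of width $r$ limits the adversary's gain to $\theta/r$.

Our other tools also have precedents. Projecting onto nearest grid points and mixing with a feasible distribution are familiar from work on the discretization and stability of ambiguity sets (Liu et al. 2019, Chen et al. 2021, Pichler and Xu 2022). To pass from ambiguity sets to optimal values, such work typically assumes Lipschitz losses or bounded densities (van Zyl 2019, Lei and Mehrotra 2024). Neither is available here. Our observation is that neither is needed, because projection by $\pi_n$ leaves the loss of $\widetilde f$ exactly unchanged.

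Replacing the classes of a policy by disjoint compact subsets is the classical device behind Lusin's theorem. Li and Telgarsky (2023) use it for adversarial risk. Finally, Le and Malick (2024) compare empirical and population robust objectives uniformly over parametric losses, in the spirit of our Proposition 1.

### 1.2. Summary of Contributions

(i) We prove the uniform equivalence of (2) and (3) by rounding a transport plan to the sample.

(ii) We prove the lower bound $v_{UC}$ from a single feasible plan. The proof covers every $\theta>0$, not only $\theta<\kappa/m$.

(iii) We prove the upper bound $v_{UC}+\epsilon$ by Markov's inequality, without assuming that the Bayes decision boundaries have probability zero.

(iv) As a supplement, not used in (i)–(iii), we show that $v_n$ and $\widehat v_n$ converge and identify their limit.

The sample-size estimates and algorithms of Chen and Xie are separate results and are not treated here.

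*Organization.* Section 2 rewrites the objectives and states the lemma. Section 3 gives the convergence theorems, and Section 4 concludes. Appendix A contains all proofs.

*Notation.* The norm is Euclidean, and $\operatorname{dist}(x,S)=\inf_{s\in S}\|x-s\|$. Random points of $\mathcal Z$ are written $Z=(X,Y)$ and $Z'=(X',Y')$. The symbols $\Pr$ and $\mathbb E$ refer to such points with the data held fixed, while "almost surely" refers to the data. Our $v_n$ and $\widehat v_n$ are the $v_n^{\mathcal X}$ and $v_n^{\widehat{\mathcal X}_n}$ of Chen and Xie.

## 2. Coupling Representations of the DRUC and In-sample DRUC Problems

This section restates the two objectives in terms of random points and shows how to repair a plan that is over budget.

### 2.1. A Representation of the Worst-case Objective

A *plan* is a pair $(Z,Z')$ of random points of $\mathcal Z$ with $Z\sim\widehat{\mathbb P}_n$. It is *feasible* if $\mathbb E\,c(Z,Z')\le\theta$, and *in-sample* if $X'\in\widehat{\mathcal X}_n$. Any two distributions on a Polish space have an optimal coupling for a nonnegative continuous cost (Villani 2009, Theorem 4.1). Definitions (2) and (3) therefore read

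$$v_n(f)=\sup_{\text{feasible plans}}\Pr(Z'\in E_f),\qquad \widehat v_n(\widehat f)=\sup_{\text{feasible in-sample plans}}\Pr(Z'\in E_{\widehat f}).\tag{4}$$

The second supremum is over fewer plans, so

$$\widehat v_n\big(f|_{\widehat{\mathcal X}_n}\big)\le v_n(f)\ \text{ for every } f,\qquad\text{and hence}\qquad \widehat v_n\le v_n.\tag{5}$$

### 2.2. A Repair Lemma

A plan may be expensive on a rare event and slightly over budget elsewhere. We cancel it on the rare event, and also whenever an independent biased coin shows tails.

**Lemma 1** *Let $(Z,Z')$ be an in-sample plan, $G$ an event, and $\delta\ge0$, with $\mathbb E[c(Z,Z')\mathbb 1_G]\le\theta+\delta$. Then every in-sample policy $\widehat f$ satisfies*

$$\Pr(Z'\in E_{\widehat f})\le\widehat v_n(\widehat f)+\Pr(G^c)+\delta/\theta.$$

*Proof:* See Appendix A.1. □

## 3. Asymptotic Properties of the Optimal Values

We now compare $\widehat v_n$ with $v_n$, and then both with $v_{UC}$, under one assumption.

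**Assumption 1** *The data are i.i.d. with law $\mathbb P_0$, and $\mathcal X$ is the support of the feature marginal of $\mathbb P_0$.*

This is the setting of Chen and Xie, without their requirement that every label have positive probability. The support condition is their convention for $\mathcal X$, which they use in the proof of their Lemma 2.

### 3.1. Asymptotic Equivalence of the In-sample DRUC and DRUC Values

For $R>0$, define a tail mass and a covering radius by

$$t_n(R)=\frac1n\,\big|\{i\le n:\|\widehat x^i\|>R\}\big|,\qquad \rho_n(R)=\sup_{x\in\mathcal X,\ \|x\|\le R+\kappa}\operatorname{dist}(x,\widehat{\mathcal X}_n),$$

where an empty supremum is zero.

Given a plan against $\widetilde f$, we replace each feature move longer than $\kappa$ by a choice of wrong label, and round every other destination to the sample. No error is lost. A move starting in the ball of radius $R$ becomes more expensive by at most $\rho_n(R)$, and Lemma 1 restores the budget. This gives Theorem 2 of Chen and Xie with an explicit bound.

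**Theorem 1** *For all $\theta,\kappa,R>0$, every $n$, and every in-sample policy $\widehat f$,*

$$0\le v_n(\widetilde f)-\widehat v_n(\widehat f)\le t_n(R)+\rho_n(R)/\theta.\tag{6}$$

*In particular, this gap is strictly less than*

$$\eta_n=\frac1n+\inf_{R\in\mathbb N}\big\{t_n(R)+\rho_n(R)/\theta\big\},$$

*which is independent of $\widehat f$ and depends on the data only through the features. Under Assumption 1, $\eta_n\to0$ almost surely.*

*Proof:* See Appendix A.2. □

**Remark 1** Let $\widehat f_n$ be optimal in (3), with extension $\widetilde f_n$. Then $\widehat v_n\le v_n\le v_n(\widetilde f_n)<\widehat v_n+\eta_n$. Thus $v_n-\widehat v_n\to0$ almost surely, and $\widetilde f_n$ is asymptotically optimal in (2).

### 3.2. Convergence to the Optimal UC Value

For the lower bound, the adversary cuts $\mathcal X$ into small cells and gathers the data of each cell at one sample point. Against this plan, every policy acts as if it were constant on each cell. This gives Theorem 3 of Chen and Xie for all radii.

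**Theorem 2** *Under Assumption 1, for all $\theta,\kappa>0$, almost surely*

$$\liminf_{n\to\infty}v_n\ge\liminf_{n\to\infty}\widehat v_n\ge v_{UC}.$$

*Proof:* See Appendix A.3. □

For the upper bound, we take any nearly optimal policy and shrink its classes to compact sets. Disjoint compact sets lie a positive distance apart, so we obtain a margin without any hypothesis on boundaries. This gives Theorem 4 of Chen and Xie without their Assumption 2.

**Theorem 3** *Under Assumption 1, for all $\kappa,\epsilon>0$ there is $\bar\theta>0$ such that, almost surely, for every $\theta\in(0,\bar\theta]$,*

$$\limsup_{n\to\infty}\widehat v_n\le\limsup_{n\to\infty}v_n\le v_{UC}+\epsilon.$$

*Proof:* See Appendix A.4. □

**Remark 2** Chen and Xie allow Lebesgue measurable policies, whose risk under a singular distribution need not be defined. Our theorems remain true if $\mathcal F$ is enlarged by any policies whose risks are defined under the completed measures. Such a policy agrees $\mathbb P_0$-almost everywhere with a Borel policy, so $v_{UC}$ is unchanged. The value $v_n$ can only decrease, and by (5) it stays at least $\widehat v_n$.

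### 3.3. Summary of Results and Discussions

Theorems 1–3 complete the proof of the main result. Table 1 compares what the two proofs use, apart from the strong law of large numbers and elementary limit arguments.

**Table 1** Ingredients of the two proofs. Numbers in the middle column refer to Chen and Xie (2025).

| Statement | Chen and Xie | This paper |
|---|---|---|
| Preparation | Strong duality, Proposition 1, Theorem 1, Corollaries 1–2 | A coin toss |
| Uniform equivalence | Proposition 2, Lemmas 1–2, sorted-sum estimates (18a)–(18i) | Rounding and compactness |
| Lower bound | Case analysis in each cell, Radon–Nikodym derivatives, Lemma 3 | One feasible plan |
| Upper bound | Assumption 2, Lemmas 3–4 | Inner regularity and Markov's inequality |

In their Section 3.3, Chen and Xie summarize the three theorems using $\lim_n v_n$, although the theorems bound only the lower and upper limits. The limit does exist. For a distribution $\mathbb P$ on $\mathcal Z$, let $V(\mathbb P,f)$ be the supremum in (2) with $\mathbb P$ in place of $\widehat{\mathbb P}_n$. Put $v_\infty(\theta)=\inf_{f\in\mathcal F}V(\mathbb P_0,f)$.

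**Proposition 1** *Under Assumption 1, for all $\theta,\kappa>0$, almost surely $\sup_{f\in\mathcal F}|v_n(f)-V(\mathbb P_0,f)|\to0$.*

*Proof:* See Appendix A.5. □

Together with Theorems 1–3, this yields

$$v_{UC}\le\lim_{n\to\infty}\widehat v_n=\lim_{n\to\infty}v_n=v_\infty(\theta)\quad\text{almost surely},\qquad\lim_{\theta\to0^+}v_\infty(\theta)=v_{UC}.$$

It also controls the true risk of the learned classifier. Since $\mathbb P_0(E_f)\le V(\mathbb P_0,f)$, Remark 1 and Proposition 1 give $\limsup_n\mathbb P_0(E_{\widetilde f_n})\le v_\infty(\theta)$ almost surely.

## 4. Conclusion

The convergence of DRUC can be proved without evaluating a worst-case risk. Rounding a plan gives the uniform equivalence, gathering each cell at a point gives the lower bound, and Markov's inequality gives the upper bound. The conclusions hold for every distribution on $\mathbb R^d\times\mathcal Y$, with $\mathcal X$ taken to be the support of its features.

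## Appendix A. Proofs

### A.1 Proof of Lemma 1

*Proof:* Let $H$ be an event of probability $\theta/(\theta+\delta)$, independent of $(Z,Z',\mathbb 1_G)$. Put $Z^*=Z'$ on $G\cap H$ and $Z^*=Z$ elsewhere. The plan $(Z,Z^*)$ is in-sample and has cost $\Pr(H)\,\mathbb E[c(Z,Z')\mathbb 1_G]\le\theta$. Hence $\Pr(Z^*\in E_{\widehat f})\le\widehat v_n(\widehat f)$. It remains to note that

$$\Pr(Z^*\ne Z')\le\Pr(G^c)+\Pr(H^c)\le\Pr(G^c)+\delta/\theta.\qquad\square$$

### A.2 Proof of Theorem 1

*Proof:* **Step I.** The first inequality in (6) follows from (5), because $\widetilde f$ restricts to $\widehat f$. For the second, take a feasible plan $(Z,Z')$ and define an in-sample plan $(Z,Z'')$ by

$$Z''=\begin{cases}\big(\pi_n(X'),\,Y'\big), & \text{if }\|X'-X\|\le\kappa,\\[2pt] \big(X,\ \min(\mathcal Y\setminus\{\widehat f(X)\})\big), & \text{otherwise.}\end{cases}$$

In the first case, $\widehat f$ errs at $Z''$ exactly when $\widetilde f$ errs at $Z'$. In the second case, $\widehat f$ always errs at $Z''$.

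On the event $G=\{\|X\|\le R\}$ we have

$$c(Z,Z'')\le c(Z,Z')+\rho_n(R).$$

In the first case this is the triangle inequality, since $\|X'\|\le R+\kappa$. In the second case $c(Z,Z'')\le\kappa<c(Z,Z')$. Lemma 1 with $\delta=\rho_n(R)$ now gives

$$\Pr(Z'\in E_{\widetilde f})\le\Pr(Z''\in E_{\widehat f})\le\widehat v_n(\widehat f)+t_n(R)+\rho_n(R)/\theta.$$

Taking the supremum over feasible plans proves (6).

**Step II.** Every open ball with rational center and radius that meets $\mathcal X$ has positive probability. So, almost surely, the sequence $(\widehat x^i)_{i\ge1}$ is dense in $\mathcal X$. For any $\epsilon>0$, the open $\epsilon$-balls around its points then cover the compact set $\{x\in\mathcal X:\|x\|\le R+\kappa\}$, and finitely many suffice. Thus $\rho_n(R)\to0$ for every $R$.

Applying the strong law to $t_n(R)$, we find that almost surely $\limsup_n\eta_n\le\mathbb P_0(\|x\|>R)$ for every $R\in\mathbb N$. Let $R\to\infty$. □

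### A.3 Proof of Theorem 2

*Proof:* Partition $\mathcal X$ into countably many Borel cells $A$ of diameter at most $\theta$. In each cell that meets $\widehat{\mathcal X}_n$, choose a point $x_A\in A\cap\widehat{\mathcal X}_n$. Sending $(X,Y)$ to $(x_A,Y)$ when $X\in A$ is a feasible in-sample plan. Under this plan, a policy $\widehat f$ assigns the single label $\widehat f(x_A)$ to all data from $A$. Therefore

$$\widehat v_n\ge\sum_A\min_{y\in\mathcal Y}\widehat{\mathbb P}_n\big(A\times(\mathcal Y\setminus\{y\})\big).$$

By the strong law for these countably many sets and Fatou's lemma, almost surely

$$\liminf_{n\to\infty}\widehat v_n\ge\sum_A\min_{y\in\mathcal Y}\mathbb P_0\big(A\times(\mathcal Y\setminus\{y\})\big).$$

The right side is the risk of the policy that assigns a minimizing label to each cell, so it is at least $v_{UC}$. The remaining inequality follows from (5). □

### A.4 Proof of Theorem 3

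*Proof:* Choose $f\in\mathcal F$ with $\mathbb P_0(E_f)<v_{UC}+\epsilon/2$. The probability of a Borel set in Euclidean space is the supremum of the probabilities of its compact subsets (Billingsley 1995, Theorem 12.3). Hence there is a compact $K\subseteq\mathcal Z\setminus E_f$ with $\mathbb P_0(K^c)<v_{UC}+\epsilon/2$.

The sections $K_y=\{x:(x,y)\in K\}\subseteq f^{-1}(y)$ are compact and pairwise disjoint. Choose $r\in(0,\kappa]$ so that their open $r$-neighborhoods $N_y$ in $\mathcal X$ are also pairwise disjoint. Let $g=y$ on $N_y$, and $g=1$ outside $\bigcup_yN_y$.

If $z=(x,y)\in K$ and $c(z,z')<r$, then $z'$ has label $y$ and its feature lies in $N_y$, so $z'\notin E_g$. By Markov's inequality, every feasible plan therefore satisfies

$$\Pr(Z'\in E_g)\le\Pr(Z\notin K)+\Pr\big(c(Z,Z')\ge r\big)\le\widehat{\mathbb P}_n(K^c)+\theta/r.$$

Thus $\widehat v_n\le v_n\le\widehat{\mathbb P}_n(K^c)+\theta/r$. Take $\bar\theta=\epsilon r/2$ and apply the strong law to $K^c$. □

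### A.5 Proof of Proposition 1

*Proof:* Fix $\delta>0$ and partition $\mathcal Z$ into countably many Borel cells $B$ of $c$-diameter at most $\delta$. For two distributions $\mathbb P,\mathbb P'$ on $\mathcal Z$, put

$$a_B=\frac{\theta}{\theta+\delta}\min\{\mathbb P(B),\mathbb P'(B)\},\qquad a=\sum_Ba_B<1.$$

Terms of weight zero are omitted below.

Given $(Z,Z')$ with $Z\sim\mathbb P$ and $\mathbb E\,c(Z,Z')\le\theta$, construct $(W,W')$ as follows. With probability $a_B$, draw $W$ from $\mathbb P'(\cdot\mid B)$ and, independently, draw $W'$ from the law of $Z'$ given $Z\in B$. With the remaining probability $1-a$, draw $W$ from the normalization of the nonnegative measure $\mathbb P'-\sum_Ba_B\mathbb P'(\cdot\mid B)$, and set $W'=W$.

Then $W\sim\mathbb P'$, and the triangle inequality gives

$$\mathbb E\,c(W,W')\le\sum_Ba_B\big(\delta+\mathbb E[c(Z,Z')\mid Z\in B]\big)\le\frac{\theta}{\theta+\delta}(\delta+\theta)=\theta.$$

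Moreover, for every $f\in\mathcal F$,

$$\Pr(Z'\in E_f)-\Pr(W'\in E_f)\le\sum_B\big(\mathbb P(B)-a_B\big)\Pr(Z'\in E_f\mid Z\in B)\le1-a.$$

Representation (4) holds with any center, so $V(\mathbb P,f)\le V(\mathbb P',f)+1-a$. By symmetry, $|V(\mathbb P,f)-V(\mathbb P',f)|\le1-a$.

Now take $\mathbb P=\widehat{\mathbb P}_n$ and $\mathbb P'=\mathbb P_0$. By the strong law and dominated convergence, $a\to\theta/(\theta+\delta)$ almost surely. Hence

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}|v_n(f)-V(\mathbb P_0,f)|\le\delta/\theta\quad\text{almost surely}.$$

Let $\delta\to0$ along a sequence. □
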